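\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\renewcommand{\P}{\mathrm P}
\renewcommand{\O}{\mathcal O}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Limits of median-based estimation of the intensity\\
of a mixing spatial point process}
\author{Claude}
\date{Autonomous unpublished manuscript}
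\maketitle

\begin{abstract}
A stationary point process is observed on $k$ cells of volume $c$, where
$k,c\to\infty$, and $m$ cells may have been altered arbitrarily. The process has
strong mixing coefficients of order $r^{-d(1+\eta)}$, local moments of at most
lognormal growth and a non-degenerate asymptotic variance. Coeurjolly's central
limit theorem for the median-based estimator of the intensity requires
$k=o(c^{\min(\eta/2,1)})$. We show that the critical exponent for robust
estimation is $\eta$. If $k$ is at least of order $c^\eta$, any estimator that
keeps the parametric rate for finite-range Cox processes when $\sqrt k$ cells
are altered loses this rate on unaltered data from some fixed Cox process of the
class. If $k=\O(c^{\eta'})$ with $\eta'<\eta$, an extrapolated median keeps the
rate over the whole class, and on unaltered data it has the usual Gaussian limit
of the median. When $\sqrt k\ll m\ll k$ and $m/k=c^{-\tau+o(1)}$, we also find the
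minimax error, with its exact constant for $\tau<\eta/2$ and up to a factor
$c^{o(1)}$ otherwise.
\end{abstract}

\section{Introduction}

The intensity $\lambda$ of a stationary point process in $\R^d$ is its mean
number of points per unit volume. It is usually estimated by counting the points
in a window $W_n$ and dividing by $|W_n|$, see e.g.\ \citet{MW}. For weakly
dependent processes the error is of order $|W_n|^{-1/2}$, but one patch of
spurious points can make it arbitrarily large. \citet{Co} therefore proposed to
cut the window into $k_n$ cells of volume $c_n$, to jitter the cell counts and to
take their median. He proved a central limit theorem at the rate $|W_n|^{-1/2}$.

The number of cells governs the protection that the median offers. Altering
$m_n$ cells moves the sample median by at most $m_n$ ranks, while its sampling
fluctuation is of the order of $\sqrt{k_n}$ ranks. One would thus like $k_n$ to
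be large. However, for mixing coefficients of order $r^{-d(1+\eta)}$, the theorem
of \citet{Co} requires, in its most favourable case,
\begin{equation}\label{eq:old}
k_n=o\big(c_n^{\min(\eta'/2,\,1)}\big)\quad\text{for some }\eta'<\eta .
\end{equation}
We ask how far \eqref{eq:old} can be relaxed if the median may be replaced by any
estimator that is equally robust.

The exponent $1$ in \eqref{eq:old} is caused by the gap between the median and
the mean of a jittered count. This gap tends to $1/3$ in the Poisson case
\citep{CR}, and \citet{BC} impose a condition on it in their extension to
determinantal processes. The same obstacle is known for the median-of-means with
independent data. There, the central limit theorems of \citet{MS} and \citet{Tu}
need the number of blocks to be small compared with the block size, and the gap
limits the accuracy under contamination \citep{Yin,dJM}. For independent discrete
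data in batches of size $c$, a fraction $\varepsilon$ of which is corrupted,
\citet{QV} showed that the optimal contamination error is of order
$\varepsilon/\sqrt c$. The exponent $\eta'/2$ comes from a blocking argument. We
know of no earlier result which says whether the mixing rate really limits the
number of cells.

We prove that it does, and that the limit is $c_n^\eta$ for every $\eta>0$. The
class of processes is defined by the mixing assumption of \citet{Co}, bounds on
all local moments and a lower bound on the asymptotic variance. For the negative
result we construct Cox processes with rare and wide clusters. These clusters
visit so few cells that a robust estimator must ignore them, yet they contribute
much more than $|W_n|^{-1/2}$ to the intensity. For the positive result we correct
the median with the help of sub-cells. The corrected estimator tolerates
$\sqrt{k_n}$ altered cells as soon as $k_n=\O(c_n^{\eta'})$ for some
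$\eta'<\eta$. So the exponent $\eta'/2$ is doubled and the exponent $1$
disappears.

We also identify the minimax error when the fraction $\varepsilon_n$ of altered
cells is a negative power of $c_n$ and is large compared with $k_n^{-1/2}$. Up to
factors $c_n^{o(1)}$, the order $\varepsilon_n/\sqrt{c_n}$ of the independent case
holds only down to $\varepsilon_n=c_n^{-\eta/2}$. It is then replaced by
$(\varepsilon_n/c_n)^{(1+\eta)/(2+\eta)}$, and finally by $\varepsilon_n$. Strictly
inside the first regime we obtain the exact constant. A term with the shape of
the second one, in which $2+\eta$ is replaced by the number of finite moments,
appears in the lower bound of \citet{Ng} for independent heavy-tailed batches.
Here all moments are finite and the term is produced by dependence.

Section~\ref{sec:back} fixes the notation and Section~\ref{sec:est} defines the
estimators. The assumptions and results are in Section~\ref{sec:res}, and
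Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app:proofs}
contains the proofs. Appendix~\ref{app:comments} explains why the correction of
the median has to depend on the data.

\section{Background on point processes and contamination}\label{sec:back}

Let $\bX$ be a stationary point process in $\R^d$ with intensity $\lambda$, and
let $N(B)$ be its number of points in $B$. We write $\alpha_{p,q}(r)$ for the
supremum of $|\P(E_1\cap E_2)-\P(E_1)\P(E_2)|$ over events $E_i$ determined by
$\bX\cap\Lambda_i$, where $\Lambda_1,\Lambda_2$ are Borel sets at distance at
least $r$ with $|\Lambda_1|\le p$ and $|\Lambda_2|\le q$. We set
$\alpha(r)=\sup_{p\ge1}\alpha_{p,p}(r)/p$. We use the covariance inequality of
\citet{Da} in the following form. If $U$ and $H$ are complex variables whose
$\sigma$-algebras have mixing coefficient $\alpha$, then, for an absolute constant
$\kappa$,
\begin{equation}\label{eq:dav}
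|\Cov(U,H)|\le\kappa\,\alpha^{1-1/p-1/q}\|U\|_p\|H\|_q,\qquad 1/p+1/q<1 .
\end{equation}

A Mat\'ern cluster process is built from a stationary Poisson process of parents.
Each parent is replaced by a Poisson number of independent uniform points in a
ball centred at it. The superposition of a Poisson process and of independent
Mat\'ern cluster processes is a Cox process. We call it \emph{elementary} if it
has finitely many components. An elementary Cox process has a finite range of
dependence.

The window $W_n$ is the union of the non-overlapping cubes
$C_{n,k}=c_n^{1/d}(k+[-1/2,1/2)^d)$, where $k$ ranges over a set
$\mathcal K_n\subset\Z^d$ of cardinality $k_n$. Hence $|W_n|=k_nc_n$.

\begin{definition}
Let $m_n$ be an integer and $\varepsilon_n=m_n/k_n$. A contamination of $\bX$ is a
random finite pattern $\widetilde\bX$ in $W_n$ which coincides with $\bX$ in all
but at most $m_n$ cells. These cells and their contents may depend on $\bX$ in any
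way. An estimator is a measurable function of $\widetilde\bX$ and of independent
auxiliary randomness.
\end{definition}

Estimators may thus use the positions of the points as well as the counts.

\section{Extrapolated median and trimmed mean}\label{sec:est}

Let $L_n=\lceil\log c_n\rceil$ and $Q_n=L_n^d$. We cut each cell into $Q_n$
congruent cubes and shrink each of them about its centre by the factor $1-1/L_n$.
This gives sub-cells $B_{k,1},\dots,B_{k,Q_n}$ of $C_{n,k}$, numbered in the same
way in every cell. Their volume is $v_n=(1-1/L_n)^dc_n/Q_n$, and any two sub-cells
of $W_n$ are at distance at least $D_n=c_n^{1/d}/L_n^2$. Let the $V_{k,b}$ be
independent $\mathcal N(0,v_n/L_n)$ variables and put
\begin{equation}\label{eq:Z}
Z_k^{(q)}=\frac1{qv_n}\sum_{b=1}^q\big(N(B_{k,b})+V_{k,b}\big),
\qquad 1\le q\le Q_n .
\end{equation}
This jitter is wider than the uniform one of \citet{Co}, but its variance is still
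negligible compared with that of the counts. Let $M_q$ be the sample median over
$k\in\mathcal K_n$ of the variables \eqref{eq:Z}, computed from $\widetilde\bX$.
By sample median we mean the smallest point at which the empirical distribution
function is at least $1/2$.

We shall see that the bias of $M_q$ is close to a polynomial in $1/q$ with no
constant term. We remove it by extrapolating to $1/q=0$, which is the jackknife
idea of \citet{Qu} and \citet{SGO}. For a fixed integer $j\ge0$ and $n$ so large
that $Q_n>j$, let $\mathcal Q_n=\{1,\dots,j\}\cup\{Q_n\}$ and
\begin{equation}\label{eq:est}
\widehat\lambda^{\rm ext}=\sum_{q\in\mathcal Q_n}\omega_qM_q,\qquad
\omega_q=\prod_{q'\in\mathcal Q_n\setminus\{q\}}\frac q{q-q'} .
\end{equation}
For $j=0$ this is a single median, and for $j=1$ it is
$(Q_nM_{Q_n}-M_1)/(Q_n-1)$. By Lagrange interpolation,
\begin{equation}\label{eq:weights}
\sum_q\omega_q=1,\qquad\sum_q\omega_qq^{-l}=0\quad(1\le l\le j).
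\end{equation}
Moreover $\omega_{Q_n}\to1$ and $\omega_q=\O(1/Q_n)$ for $q\le j$. This is why the
correction will cost nothing, asymptotically, in variance or in robustness.

For very small $\varepsilon_n$ we use the trimmed mean $\widehat\lambda^{\rm trim}$,
see \citet{LM} for its theory with independent data. It discards the $2m_n$
smallest and the $2m_n$ largest cell counts of $\widetilde\bX$, averages the others
and divides by $c_n$.

\section{Asymptotic results}\label{sec:res}

\subsection{Assumptions and discussion}

Throughout, $k_n\to\infty$, $c_n\to\infty$ and $\varepsilon_n\to0$. We fix $\eta>0$
and $A\ge6$, and denote by $\M$ the class of stationary point processes with the
following properties.
\begin{itemize}
\item[(i)] $\alpha(r)\le Ar^{-d(1+\eta)}$ and
$\alpha_{2,\infty}(r)\le Ar^{-d(1+\eta)}$ for all $r\ge1$.
\item[(ii)] $\|N([0,1]^d)\|_p\le A^p$ for all integers $p\ge1$.
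\item[(iii)] $\sigma^2\ge1/A$, where $\sigma^2=\lim\Var(N(B))/|B|$ as the cube $B$
grows.
\end{itemize}
By (i), (ii) and \eqref{eq:dav}, the covariances between counts in subsets of unit
cubes have a summable bound that is common to the class. Hence the limit in (iii)
exists and is uniform, $\sigma^2$ is bounded, and $\Var N(W_n)=\O(|W_n|)$. If $\bX$
has a pair correlation function $g$ with $g-1$ integrable, then
$\sigma^2=\lambda+\lambda^2\int(g-1)$.

Assumption (i) is the mixing assumption of \citet{Co} with an explicit constant.
Assumption (ii) is not made there. It allows lognormal tails, and it holds for
some $A$ for Mat\'ern cluster, Thomas and log-Gaussian Cox processes. On the other
hand, we need none of the hypotheses of that paper on the median and on the point
probabilities of a cell count.

The \emph{minimax error} $R_n$ is the infimum of the $t>0$ for which some
estimator satisfies
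\[
\P\big(|\widehat\lambda-\lambda|>\sigma t\big)\le1/4
\]
for all $\bX\in\M$ and all contaminations. Any level in $(0,1/2)$ would give the
same results. The effect of dependence is described by the function
\[
\rho_n(x)=\min\Big\{x,\ (x/c_n)^{\frac{1+\eta}{2+\eta}}\Big\}.
\]

\subsection{Results}

We begin with the lower bounds.

\begin{theorem}\label{thm:lower}
Assume that $m_n\to\infty$, and let
$\rho_n^*=\rho_n(\varepsilon_n\log(1/\varepsilon_n))$.

\noindent(a) There is $a_0>0$, depending only on $d$ and $\eta$, such that
$R_n\ge a_0\rho_n^*$ for $n$ large enough.

\noindent(b) Let $t_n=o(\rho_n^*)$. Suppose that a sequence of estimators satisfies
$\P(|\widehat\lambda_n-\lambda|>t_n)\to0$ for every elementary Cox process in $\M$
and every sequence of contaminations. Then there is a Cox process in $\M$, which
does not depend on $n$ and has $g-1$ integrable, such that without any
contamination
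\[
\limsup_{n\to\infty}\P\big(|\widehat\lambda_n-\lambda|>t_n\big)=1 .
\]

\noindent(c) $R_n\ge(1-o(1))\sqrt{2\pi}\,\varepsilon_n/\sqrt{c_n}$.
\end{theorem}

Part (b) shows that the obstruction is not an effect of asking for uniformity. It
applies to statements about a fixed process, such as those of \citet{Co}. Part (c)
is the two-point argument of \citet{Hu} applied to Poisson processes. We include it
because the next theorem attains its constant over the whole of $\M$.

\begin{theorem}\label{thm:upper}
Let $2j+1\ge\eta$ and $0<\eta'<\eta$. The following statements hold uniformly over
$\bX\in\M$ and over contaminations.

\noindent(a) If $m_n/\sqrt{k_n}\to\infty$ and $\varepsilon_n\ge c_n^{-\eta'/2}$, then
for every $\delta>0$
\[
\P\Big(|\widehat\lambda^{\rm ext}-\lambda|>
(1+\delta)\sqrt{2\pi}\,\sigma\varepsilon_n/\sqrt{c_n}\Big)\to0 .
\]

\noindent(b) If $k_n=\O(c_n^{\eta'})$ and $m_n=\O(\sqrt{k_n})$, then
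$\widehat\lambda^{\rm ext}-\lambda=\O_\P(|W_n|^{-1/2})$.

\noindent(c) If $k_n=\O(c_n^{\eta'})$ and $m_n=o(\sqrt{k_n})$, then, in distribution,
\[
|W_n|^{1/2}(\widehat\lambda^{\rm ext}-\lambda)/\sigma\to\mathcal N(0,\pi/2).
\]
\end{theorem}

The estimator $\widehat\lambda^{\rm ext}$ uses an upper bound on $\eta$, but not
$m_n$, $A$ or $\sigma$. The smaller values of $\varepsilon_n$ are covered by the
trimmed mean, which does use $m_n$.

\begin{proposition}\label{prop:trim}
If $m_n\ge1$, then for every $\delta>0$, uniformly over $\bX\in\M$ and over
contaminations,
\[
\widehat\lambda^{\rm trim}-\lambda=\O_\P\Big(|W_n|^{-1/2}
+\varepsilon_n^{-\delta}\big\{\varepsilon_n/\sqrt{c_n}+\rho_n(\varepsilon_n)\big\}\Big).
\]
\end{proposition}

We can now answer the question of the introduction. Call a sequence of estimators
\emph{resistant} at $\bX$ if its error is $\O_\P(|W_n|^{-1/2})$ for every sequence of
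contaminations of $\bX$ with $m_n=\lceil\sqrt{k_n}\rceil$. By
Theorem~\ref{thm:lower}(c), no larger order of $m_n$ can be tolerated uniformly at
this rate.

\begin{corollary}\label{cor:cells}
(a) If $k_n=\O(c_n^{\eta'})$ for some $\eta'<\eta$, then $\widehat\lambda^{\rm ext}$,
with $2j+1\ge\eta$, is resistant at every $\bX\in\M$.

\noindent(b) If $c_n^\eta=\O(k_n)$, then any sequence of estimators that is resistant
at all elementary Cox processes in $\M$ fails to be $|W_n|^{1/2}$-consistent on
uncontaminated data from some Cox process in $\M$.
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:upper}(b). In (b), $\varepsilon_n/\sqrt{c_n}\sim|W_n|^{-1/2}$
and $\varepsilon_nc_n^{\eta/2}$ is bounded. With $H_n=\log(1/\varepsilon_n)$,
\[
\frac{\rho_n^*}{\varepsilon_n/\sqrt{c_n}}=\min\Big\{H_n\sqrt{c_n},\
H_n^{\frac{1+\eta}{2+\eta}}\big(\varepsilon_nc_n^{\eta/2}\big)^{-\frac1{2+\eta}}\Big\}
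\to\infty .
\]
We apply Theorem~\ref{thm:lower}(b) with $t_n$ the geometric mean of $|W_n|^{-1/2}$
and $\rho_n^*$.
\end{proof}

Theorems~\ref{thm:lower}(a),(c) and \ref{thm:upper}(a), together with
Proposition~\ref{prop:trim}, give the three regimes of the minimax error.

\begin{corollary}\label{cor:phase}
Assume that $m_n/\sqrt{k_n}\to\infty$ and $\varepsilon_n=c_n^{-\tau+o(1)}$ with
$\tau\ge0$. Then
\[
R_n=\begin{cases}
(1+o(1))\sqrt{2\pi}\,\varepsilon_n/\sqrt{c_n}&\text{if }\tau<\eta/2,\\[3pt]
(\varepsilon_n/c_n)^{\frac{1+\eta}{2+\eta}}\,c_n^{o(1)}
&\text{if }\eta/2\le\tau\le1+\eta,\\[3pt]
\varepsilon_n\,c_n^{o(1)}&\text{if }\tau\ge1+\eta .
\end{cases}
\]
\end{corollary}

In the first regime the whole class is asymptotically no harder than the Poisson
family. In the second, $\varepsilon_n/c_n=m_n/|W_n|$, so the rate depends on the
number of altered cells and not on their size. In the third, it depends only on
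the altered fraction of the window.

\section{Conclusion}\label{sec:concl}

Over the class $\M$, the exponent $\min(\eta'/2,1)$ in \eqref{eq:old} can be raised
to any $\eta'<\eta$ with no loss in robustness or in asymptotic variance. No
resistant estimator reaches the exponent $\eta$. Some questions remain. (i) We
have not determined the factors $c_n^{o(1)}$ in Corollary~\ref{cor:phase}. The
logarithm in $\rho_n^*$ shows that they are unbounded. Likewise,
Corollary~\ref{cor:cells} leaves out the sequences $k_n=c_n^{\eta-o(1)}$ that are
$o(c_n^\eta)$. (ii) With finitely many moments, the critical exponent presumably
depends on their number. (iii) The tuning in Section~\ref{sec:est} was chosen for
the proofs, and we have not studied its behaviour in small windows.

\appendix
\section{Proofs}\label{app:proofs}

We often drop the index $n$, except in $k_n$. The letter $\kappa$ stands for a
constant whose value may change. All constants and all $\O$ and $o$ terms are
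uniform over $\M$. We write $\Phi$ and $\phi$ for the standard normal distribution
function and density, and use the supremum norm on $\Z^d$.

\subsection{Auxiliary results}

The main tool is an expansion of the characteristic function of a count, with an
error that reflects the full mixing exponent. The use of a differential equation
for this function goes back to \citet{Ti}. Higher-order normal approximations for
mixing fields, in Wasserstein distance, were obtained by \citet{LA}. The expansion
below uses only the coefficient $\alpha_{2,\infty}$, and it controls its terms by
comparing two scales.

\begin{lemma}\label{lem:cf}
Let $0<\eta'<\eta$. There are constants $v_0,T_0,r_0,\kappa$ with the following
property. For $\bX\in\M$, a cube $B$ of volume $v\ge v_0$ and $0<T\le T_0$, there is a
polynomial $\Psi(t)=\sum_{r=2}^{r_0}b_r(\ii t)^r$, with real coefficients
$|b_r|\le\kappa v$, such that $\chi(t)=\E e^{\ii t(N(B)-\lambda v)}$ satisfies
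\[
|e^{\Psi(t)}|\le1\quad\text{and}\quad
|\chi(t)-e^{\Psi(t)}|\le\kappa vT^{1+\eta'}|t|\qquad(|t|\le T).
\]
Moreover $2b_2/v-\sigma^2\to0$ as $v\to\infty$ and $T\to0$.
\end{lemma}

\begin{proof}
Choose $\theta<1+\eta$ and $\gamma>1$ such that $\theta/\gamma\ge1+\eta'$ and
$\theta/\gamma$ is not an integer. Fix an integer $K\ge2$ with $K(\gamma-1)\ge\theta$.
Partition $B$ into congruent cubes with side between $K^{-1/d}/2$ and $K^{-1/d}$,
indexed by $I\subset\Z^d$. Let $Y_x$ be the centred count of the cube $x$. For
$\Lambda\subset I$ put $S_\Lambda=\sum_{x\in\Lambda}Y_x$ and
$\chi_\Lambda(t)=\E e^{\ii tS_\Lambda}$.

For a list $J$ of at most $K$ sites, repetitions being allowed, let
$Y_J=\prod_{x\in J}Y_x$. The cubes in $J$ have total volume at most $1$, and $Y_J$ is
bounded in every $L^p$. Let $R\ge R_0$ be an integer, where $R_0$ is a large integer
constant, and let $w=R^d$. If $|H|\le1$ and $H$ depends only on sites at distance
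more than $R$ from $J$, then (i) and \eqref{eq:dav} give
\begin{equation}\label{eq:cov}
|\Cov(Y_J,H)|\le\kappa w^{-\theta}.
\end{equation}
We fix $x\in I$ and write $I_r=\{y\in I:|y-x|\le r\}$.

\medskip\noindent\emph{Step 1.} Let $x\in\Lambda\subset I$. We claim that
\begin{equation}\label{eq:step1}
\E\big[Y_xe^{\ii tS_\Lambda}\big]=P^R(t)\chi_\Lambda(t)+\O(w^{-\theta})
\qquad(|t|\le w^{-\gamma}),
\end{equation}
where $P^R(t)=\sum_{l=1}^{K-1}a_l^R(\ii t)^l$ has real coefficients $a_l^R=\O(w^l)$
that depend on $\Lambda$ only through $\Lambda\cap I_{KR}$, and
$a_1^R=\sum_{y\in\Lambda\cap I_R}\E Y_xY_y$.

Write $S=S_\Lambda$. For $0\le l<K$, a \emph{term of order $l$} is an expression
$(\ii t)^l\E[Y_Je^{\ii t(S-S_U)}]$, where $J$ is a list of at most $l+1$ sites of
$\Lambda\cap I_{lR}$ and $U\subset\Lambda\cap I_{lR}$. The left side of
\eqref{eq:step1} is a term of order $0$. Given a term of order $l$, let
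$U'=\Lambda\cap I_{(l+1)R}$. By \eqref{eq:cov} with $H=e^{\ii t(S-S_{U'})}$,
\begin{align*}
\E\big[Y_Je^{\ii t(S-S_U)}\big]={}&\E[Y_J]\,\chi_\Lambda(t)
+\E[Y_J]\,\E\big[(e^{-\ii tS_{U'}}-1)e^{\ii tS}\big]\\
&+\E\big[Y_J(e^{\ii tS_{U'\setminus U}}-1)e^{\ii t(S-S_{U'})}\big]+\O(w^{-\theta}).
\end{align*}
Replace $e^{-\ii tS_{U'}}-1$ and $e^{\ii tS_{U'\setminus U}}-1$ by their Taylor
polynomials of degree $K-1-l$. As $U'$ has $\O(w)$ sites, H\"older's and Minkowski's
inequalities bound the remainders by $\kappa(|t|w)^{K-l}$. After multiplication by
$(\ii t)^l$, the part of degree $b\ge1$ is a sum of $\O(w^b)$ terms of order $l+b$,
with bounded real coefficients that do not depend on $t$.

We apply this successively to all terms of order $0,1,\dots,K-1$. In total
$\O(w^l)$ terms of order $l$ arise, and each leaves a bounded real multiple of
$(\ii t)^l\chi_\Lambda(t)$. The errors add up to at most
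\[
\kappa\sum_{l<K}(|t|w)^l\big\{w^{-\theta}+(|t|w)^{K-l}\big\}\le\kappa w^{-\theta}.
\]
The coefficients involve only moments of the $Y_y$ with $y\in\Lambda\cap I_{KR}$.
Since $\E Y_x=0$, there is no constant term and $a_1^R$ has the stated value.

\medskip\noindent\emph{Step 2.} From now on $P^R$ is the polynomial for $\Lambda=I$.
Both $P^R$ and $P^{2R}$ are unchanged if $I$ is replaced by $\Lambda=I_{2KR}$. For
this $\Lambda$ and $|t|\le(2^dw)^{-\gamma}$, we have
$|\chi_\Lambda(t)-1|\le\kappa|t|w\le1/2$, provided that $R_0$ is large. Applying
\eqref{eq:step1} at the scales $R$ and $2R$, we obtain
$|P^R-P^{2R}|\le\kappa w^{-\theta}$ on this interval. All norms on the polynomials of
degree less than $K$ are equivalent, so after rescaling
\[
|a_l^R-a_l^{2R}|\le\kappa w^{\gamma l-\theta}.
\]
We sum over the scales $R_0,2R_0,4R_0,\dots$ At each of these scales we get
$a_l^R=\O(1)$ if $\gamma l<\theta$, and $a_l^R=\O(w^{\gamma l-\theta})$ if
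$\gamma l>\theta$. The monomials of the second kind can therefore be moved into the
error of \eqref{eq:step1}.

\medskip\noindent\emph{Step 3.} Take $T_0\le R_0^{-d\gamma}$, and let $R$ be the largest
of these scales with $w^{-\gamma}\ge T$. Then $w^{-\theta}\le\kappa T^{1+\eta'}$.
Summing \eqref{eq:step1} over the $\O(v)$ sites $x$ gives
\[
\chi'(t)=\Psi'(t)\chi(t)+e(t),\qquad|e(t)|\le\kappa vT^{1+\eta'}\qquad(|t|\le T),
\]
where $(l+1)b_{l+1}$ is the sum over $x$ of $a_l^R$, for $\gamma l<\theta$. In
particular $2b_2=\sum_{|x-y|\le R}\E Y_xY_y$. Since
$|\E Y_xY_y|\le\kappa(1+|x-y|)^{-d\theta}$ with $\theta>1$, we have
$2b_2=\Var N(B)+\O(vw^{1-\theta})$. This proves the last assertion.

By (iii), for large $v_0$ and small $T_0$, the function
$\operatorname{Re}\Psi'(t)=-2b_2t+\O(vt^3)$ is non-positive on $[0,T]$. Both bounds
now follow, for $t\ge0$, from
$\chi(t)-e^{\Psi(t)}=\int_0^te^{\Psi(t)-\Psi(u)}e(u)\,\dd u$. For $t<0$ they follow by
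conjugation.
\end{proof}

The blocking argument of \citet{Co} removes the cells one at a time, at a cost
proportional to $k_n^2$. Repeated halving costs only $k_n\log k_n$.

\begin{lemma}\label{lem:fact}
Let $\xi_1,\dots,\xi_p$ be complex variables of modulus at most $1$. Suppose that they
are functions of the restrictions of $\bX\in\M$ to $p$ sets, each of volume at most
$c$, at mutual distances at least $D=c^{1/d}/L^2$. Then, for $c$ large,
\[
\Big|\E\prod_i\xi_i-\prod_i\E\xi_i\Big|\le\kappa\,p\log(2p)\,c^{-\eta}L^{2d(1+\eta)}.
\]
\end{lemma}

\begin{proof}
Split the product into two products of $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$
factors. Their covariance is at most
$\kappa\alpha_{pc,pc}(D)\le\kappa pcD^{-d(1+\eta)}$ in modulus. Repeat inside each
half. At each level the sizes of the groups add up to at most $p$, and there are
$\lceil\log_2p\rceil$ levels.
\end{proof}

The last lemma is an inequality of Fuk--Nagaev type; see \citet{Rio} for mixing
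sequences.

\begin{lemma}\label{lem:tail}
Let $0<\eta'<\eta$, let $p\ge1$ be an integer and let $S$ be the centred count of a
cell. For $c$ large and all $y\ge\sqrt c$,
\[
\P(|S|>y)\le\kappa(c/y^2)^p+\kappa c\,y^{-2-\eta'} .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cf} with $v=c$ and $T=1/y$. For $0\le t\le T/p$, the quantity
$\E(2\sin(tS/2))^{2p}$ is, up to sign, the central difference of order $2p$ of $\chi$
at $0$ with step $t$. Replacing $\chi$ by $e^\Psi$ changes it by $\O(cT^{2+\eta'})$. On
$[-T,T]$ we have $\Psi^{(r)}=\O(c^{r/2})$ for all $r\ge1$, and hence
$(e^\Psi)^{(2p)}=\O(c^p)$. It follows that
\[
\E\sin^{2p}(tS/2)\le\kappa c^pT^{2p}+\kappa cT^{2+\eta'} .
\]
When $|S|T\ge1$, the average of $\sin^{2p}(tS/2)$ over $t\in[0,T/p]$ is bounded below
by a positive constant depending only on $p$. Averaging over $t$ ends the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

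\begin{proof}
We first construct the processes used in (a) and (b). Let $a\in(0,1)$ be a small
constant depending on $d$ and $\eta$, and set
\[
H_n=\log(1/\varepsilon_n),\qquad
u_n=\min\Big\{c_n,\ \Big(\frac{c_n}{\varepsilon_nH_n}\Big)^{\frac1{2+\eta}}\Big\}.
\]
Then $u_n\to\infty$. Let $\bY_n$ be the Mat\'ern cluster process with parent intensity
$a\varepsilon_n/c_n$, balls of volume $u_n$ and mean cluster size $H_nu_n$. Its
intensity $\Delta_n$ satisfies
\begin{equation}\label{eq:Delta}
\Delta_n=a\varepsilon_nH_nu_n/c_n=a\rho_n^*,\qquad
\Delta_n\le\varepsilon_nH_n,\qquad\Delta_n\le a\,u_n^{-1-\eta}.
\end{equation}

\noindent\emph{Step 1.} Since $u_n\le c_n$, a ball meets at most $\kappa$ cells, and
the number of balls meeting $W_n$ is a Poisson variable with mean at most
$\kappa am_n$. Here $\kappa$ depends only on $d$. As $m_n\to\infty$, for $a$ small
\begin{equation}\label{eq:few}
\P(\bY_n\text{ has points in at most $m_n$ cells of }W_n)\to1 .
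\end{equation}

\noindent\emph{Step 2.} Let $n_1<n_2<\cdots$ be a finite or infinite sequence with
\begin{equation}\label{eq:sparse}
u_{n_1}\ge1,\qquad u_{n_{i+1}}\ge2u_{n_i},\qquad\varepsilon_{n_i}\le e^{-i}.
\end{equation}
Let $\bX$ be the superposition of a Poisson process $\bX^0$ of intensity $1$ and of the
$\bY_{n_i}$, all independent. We check that $\bX\in\M$.

\emph{Assumption (i).} Let $\Lambda_1,\Lambda_2$ be at distance at least $r$. Remove
from $\bX$ the components whose balls have diameter at least $r$, and call the result
$\bX'$. No ball of $\bX'$ meets both sets, so $\bX'\cap\Lambda_1$ is independent of
$\bX\cap\Lambda_2$. By \eqref{eq:Delta} and \eqref{eq:sparse}, the removed components
have total intensity at most $\kappa ar^{-d(1+\eta)}$. Hence
\[
\P(\bX\cap\Lambda_1\ne\bX'\cap\Lambda_1)\le\kappa a|\Lambda_1|r^{-d(1+\eta)} .
\]
For $a$ small this gives $\alpha_{p,\infty}(r)\le p\,r^{-d(1+\eta)}$ for all $p$.

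\emph{Assumption (ii).} The number $M$ of balls of $\bY_n$ that meet $[0,1]^d$ is a
Poisson variable with mean at most $\kappa a\varepsilon_nu_n/c_n\le\varepsilon_n$. Thus
$\E M^p\le\varepsilon_np^p$. Given the parents, the count of $\bY_n$ in $[0,1]^d$ is
Poisson with mean at most $H_nM$, and it vanishes if $M=0$. A Poisson variable with
mean $x$ has $L^p$ norm at most $x+p$. The $L^p$ norm of this count is therefore at
most
\[
(H_n+p)\|M\|_p\le(H_n+p)\,p\,\varepsilon_n^{1/p}\le2p^2\varepsilon_n^{1/(2p)} .
\]
Summing over the components, we get $\|N([0,1]^d)\|_p\le1+p+4p^3\le6^p$.

\emph{Assumption (iii).} We have $g\ge1$ and
\[
\sigma^2=\lambda+\lambda^2\int(g-1)=1+\sum_i\Delta_{n_i}(1+H_{n_i}u_{n_i})\ge1 .
\]
By \eqref{eq:Delta},
$\Delta_nH_nu_n\le H_n\Delta_n^{\eta/(1+\eta)}\le H_n(\varepsilon_nH_n)^{\eta/(1+\eta)}$.
So the series converges and $g-1$ is integrable. For the process $\bX^0\cup\bY_n$, the
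same bound shows that $\sigma^2\to1$.

\medskip\noindent(a) By \eqref{eq:few}, the restriction of $\bX^0\cup\bY_n$ to $W_n$
equals a contamination of $\bX^0$ with probability tending to $1$. It is also an
uncontaminated sample from a process of $\M$ with intensity $1+\Delta_n$. An estimate
cannot be at distance less than $\Delta_n/2$ from both $1$ and $1+\Delta_n$. So, for one
of the two processes, the error is at least $\Delta_n/2$ with probability at least
$1/2-o(1)$. As $\sigma\to1$ for both, we can take $a_0=a/3$.

\medskip\noindent(b) We choose the $n_i$ inductively. Let
$\bX^i=\bX^{i-1}\cup\bY_{n_i}$ and let $\lambda_i$ be its intensity. Suppose that
$\bX^{i-1}$ has been fixed. It is an elementary Cox process in $\M$. By \eqref{eq:few}
and the hypothesis, the estimator $\widehat\lambda_n$ computed from
$\bX^{i-1}\cup\bY_n$ is within $t_n$ of $\lambda_{i-1}$ with probability tending to $1$.
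Take $n_i$ so large that this probability exceeds $1-2^{-i}$, that \eqref{eq:sparse}
holds, that $2t_{n_i}<\Delta_{n_i}$, and that $\Delta_{n_i}|W_{n_l}|\le2^{-i}$ for all
$l<i$.

By Step 2, $\bX=\bigcup_i\bX^i$ is a Cox process in $\M$ with $g-1$ integrable. It
coincides with $\bX^i$ in $W_{n_i}$ with probability at least $1-2^{-i}$, and its
intensity is at least $\lambda_{i-1}+\Delta_{n_i}$. Therefore
$\P(|\widehat\lambda_{n_i}-\lambda|>t_{n_i})\ge1-2^{1-i}$ under $\bX$.

\medskip\noindent(c) Fix $\delta\in(0,1)$ and let
$\Delta=2(1-\delta)\sqrt{2\pi}\,\varepsilon/\sqrt c$. The Poisson processes with
intensities $1$ and $1+\Delta$ belong to $\M$ for $n$ large. In one cell, their total
variation distance is that of the counts. The derivative of a Poisson distribution
function with respect to the mean $x$ is minus a point probability, and the largest
point probability is equivalent to $(2\pi x)^{-1/2}$. So this distance is at most
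$(1+o(1))c\Delta/\sqrt{2\pi c}=(2-2\delta+o(1))\varepsilon$.

Couple the two processes maximally and independently in each cell. With probability
tending to $1$ they differ in at most $2m$ cells. On that event, form the pattern that
follows the first process in half of these cells and the second process elsewhere. It
differs from each process in at most $m$ cells. As in (a), we conclude that
$R_n\ge(1-o(1))\Delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Fix $\eta''\in(\eta',\eta)$. We apply Lemma~\ref{lem:cf} to a sub-cell, with $\eta''$
in place of $\eta'$ and $T=L^2/\sqrt v$. Put
\[
s^2=2b_2/v+1/L,\qquad\beta_r=b_r/(vs^r),\qquad h_q=(qv)^{-1/2}.
\]
Then $s-\sigma\to0$, and the $\beta_r$ are bounded and do not depend on $q$. Let $F_q$ be
the distribution function of $(Z_k^{(q)}-\lambda)/(sh_q)$, computed from $\bX$. Let
$\widehat F_q$ be the empirical distribution function of these $k_n$ variables.

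\medskip\noindent\emph{Step 1.} We expand $F_q$. Let $\chi_q$ be the characteristic
function of the sum of the first $q$ centred sub-cell counts. By Lemma~\ref{lem:fact}
and a first moment bound,
$|\chi_q(t)-\chi(t)^q|\le\kappa\min(L^\kappa c^{-\eta},c|t|)$. By Lemma~\ref{lem:cf},
$|\chi(t)^q-e^{q\Psi(t)}|\le\kappa qvT^{1+\eta''}|t|$ for $|t|\le T$. Hence
\begin{equation}\label{eq:int}
\int_{-T}^T\big|\chi_q(t)-e^{q\Psi(t)}\big|\frac{\dd t}{|t|}
\le\kappa L^\kappa c^{-\eta''/2}=o(c^{-\eta'/2}).
\end{equation}
The jitter multiplies $\chi_q(t)$ by $e^{-qvt^2/(2L)}$. The integral of this factor
against $\dd t/|t|$ over $|t|>T$ is $\O(e^{-L^3/2})$. In the standardized variable
$u=ts/h$, with $h=h_q$,
\begin{equation}\label{eq:std}
e^{q\Psi(t)-qvt^2/(2L)}
=e^{-u^2/2}\exp\Big(\sum_{r=3}^{r_0}\beta_rh^{r-2}(\ii u)^r\Big).
\end{equation}
For $|t|\le T$ we have $|u|\le\kappa L^\kappa$, so each term of the last sum tends to $0$
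uniformly. The right side of \eqref{eq:std} therefore differs from its Taylor
polynomial of degree $2j$ in $h$ by at most
$\kappa h^{2j+1}|u|^3(1+|u|)^\kappa e^{-u^2/2}$. This Taylor polynomial is the
Fourier--Stieltjes transform of a function
\[
G_h(z)=\Phi(z)+\phi(z)\sum_{l=1}^{2j}h^lp_l(z),
\]
where the polynomials $p_l$ have bounded degrees and coefficients and do not depend on
$q$. The range $|t|>T$ is contained in $|u|>sL^2$, where the contribution of this
transform is smaller than any power of $1/c$. Finally
$h^{2j+1}\le v^{-\eta/2}=o(c^{-\eta'/2})$.

By Fourier inversion, $2\pi\sup|F_q-G_h|$ is at most the integral against $\dd u/|u|$ of
the modulus of the difference of the two transforms. With \eqref{eq:int}, we obtain
\begin{equation}\label{eq:edge}
\sup_z|F_q(z)-G_{h_q}(z)|=o(c^{-\eta'/2})\qquad(q\in\mathcal Q_n).
\end{equation}

\noindent\emph{Step 2.} We remove the bias. For small real $h$, the equation
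$G_h(z)=1/2$ has a unique solution $\mu(h)$ in $[-1,1]$. By the implicit function
theorem, $\mu$ is smooth and each of its derivatives is bounded uniformly over $\M$.
The right side of \eqref{eq:std} is invariant under $(h,u)\mapsto(-h,-u)$. Hence
$G_{-h}(-z)=1-G_h(z)$ and $\mu$ is odd. Consequently
\[
h_q\mu(h_q)=\sum_{l=1}^j\mu_l\,(qv)^{-l}+\O(v^{-j-1}),
\]
where the $\mu_l$ do not depend on $q$. By \eqref{eq:weights}, the weights $\omega_q$
cancel the sum. Also $v^{-j-1}\le v^{-(1+\eta)/2}=o(c^{-(1+\eta')/2})$. With
$\zeta_q=(M_q-\lambda)/(sh_q)-\mu(h_q)$, we get
\begin{equation}\label{eq:dec}
\sqrt c\,(\widehat\lambda^{\rm ext}-\lambda)
=s\sum_{q\in\mathcal Q_n}\sqrt c\,\omega_qh_q\,\zeta_q+o(c^{-\eta'/2}).
\end{equation}
Since $Qv/c\to1$, the coefficient $\sqrt c\,\omega_qh_q$ tends to $1$ for $q=Q$, and it is
$\O(Q^{-1/2})$ for $q\le j$.

\medskip\noindent\emph{Step 3.} We bound the $\zeta_q$. The sub-cells of two cells
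$k\ne k'$ are at distance at least $|k-k'|D$. After integrating out the jitter, the
covariance of the two corresponding indicators in $\widehat F_q(z)$ is therefore at most
$\kappa c^{-\eta}L^\kappa|k-k'|^{-d(1+\eta)}$ in modulus. So
$\Var\widehat F_q(z)\le1/k_n$ for $n$ large. For any sequence $x_n\to0$,
\eqref{eq:edge} gives
\begin{equation}\label{eq:lin}
F_q(\mu(h_q)+x_n)=\frac12+\frac{(1+o(1))x_n}{\sqrt{2\pi}}+o(c^{-\eta'/2}).
\end{equation}
A contamination changes $\widehat F_q$ by at most $\varepsilon$. So, for $x_n>0$, the event
$|\zeta_q|>x_n$ implies that $\widehat F_q(\mu(h_q)+x_n)<1/2+\varepsilon$ or
$\widehat F_q(\mu(h_q)-x_n)\ge1/2-\varepsilon$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\P(|\zeta_q|>x_n)\le\frac2{k_ny_n^2},\qquad
y_n=\frac{(1+o(1))x_n}{\sqrt{2\pi}}-\varepsilon-o(c^{-\eta'/2}),
\end{equation}
whenever $y_n>0$.

\medskip\noindent(a) Take $x_n=(1+\delta/2)\sqrt{2\pi}\,\varepsilon$. Then
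$y_n\sim\delta\varepsilon/2$ and $k_ny_n^2\to\infty$. The result follows from
\eqref{eq:dec} and \eqref{eq:cheb}.

\medskip\noindent(b) Here $\varepsilon$ and $c^{-\eta'/2}$ are $\O(k_n^{-1/2})$. Taking
$x_n=x/\sqrt{k_n}$ with $x$ large in \eqref{eq:cheb} shows that
$\zeta_q=\O_\P(k_n^{-1/2})$. We conclude by \eqref{eq:dec}.

\medskip\noindent(c) By the proof of (b) and \eqref{eq:dec}, it is enough to show that
$\sqrt{k_n}\,\zeta_Q\to\mathcal N(0,\pi/2)$. Fix $x\in\R$, let
$z_n=\mu(h_Q)+x/\sqrt{k_n}$, and let
$\Gamma_n=\sqrt{k_n}\,(\widehat F_Q(z_n)-F_Q(z_n))$. After integrating out the jitter,
$e^{\ii t\Gamma_n}$ is a product of $k_n$ factors to which Lemma~\ref{lem:fact} applies.
The error in that lemma is $\O(k_n\log(k_n)c^{-\eta}L^\kappa)=o(1)$. So $\Gamma_n$ has the
same limit as for independent cells. This limit is $\mathcal N(0,1/4)$ because
$F_Q(z_n)\to1/2$. By \eqref{eq:lin} and $\varepsilon=o(k_n^{-1/2})$, the event
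$\{\sqrt{k_n}\,\zeta_Q\le x\}$ lies between two events of the form
$\{\Gamma_n\ge-x/\sqrt{2\pi}+o(1)\}$. Its probability tends to $\Phi(x\sqrt{2/\pi})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trim}}

\begin{proof}
Let $S_k=N(C_{n,k})-\lambda c$, $u=(c/\varepsilon)^{1/(2+\eta)}$,
$z=\max(\sqrt c,\min(c,u))$ and $x=\varepsilon^{-\delta}z$. We claim that, uniformly in
$y\ge x$,
\begin{equation}\label{eq:tail}
\P(|S_k|>y)\le o(\varepsilon)\,(x/y)^2 .
\end{equation}
Fix an integer $p\ge1$ with $2p\delta>1$. If $u>c$, then $z=c$, and \eqref{eq:tail}
follows from $\|S_k\|_{2p}\le\kappa c$ and Markov's inequality. If $u\le c$, then
$cz^{-2}\le1$ and $cz^{-2-\eta}\le\varepsilon$, so that
$cz^{-2-\eta'}\le\varepsilon^{\eta'/\eta}$ for $0<\eta'<\eta$. Lemma~\ref{lem:tail} bounds
the probability by $\kappa(\varepsilon^{2p\delta}+\varepsilon^{2\delta+\eta'/\eta})(x/y)^2$.
This proves \eqref{eq:tail} when $\eta'$ is close to $\eta$.

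By \eqref{eq:tail} and Markov's inequality, with probability tending to $1$ at most $m$
cells have $|S_k|>x$, and $\sum_k(|S_k|-x)_+\le mx$. We work on this event. At most $2m$
of the centred counts $\widetilde S_k$ of $\widetilde\bX$ lie outside $[-x,x]$, and all of
them are discarded. Let $\psi$ be the projection onto $[-x,x]$. The sum of the retained
$\widetilde S_k$ is within $4mx$ of $\sum_k\psi(\widetilde S_k)$. This is within $2mx$ of
$\sum_k\psi(S_k)$, which is within $mx$ of $\sum_kS_k=\O_\P(|W_n|^{1/2})$. Dividing by
$(k_n-4m)c$, we find that the error is $\O_\P(|W_n|^{-1/2}+\varepsilon x/c)$. It remains to
note that
$\varepsilon x/c=\varepsilon^{-\delta}\max(\varepsilon/\sqrt c,\rho_n(\varepsilon))$.
\end{proof}

\section{Additional comments}\label{app:comments}

\citet{Co} suggests subtracting $1/(3c_n)$ from his estimator, on the basis of the
Poisson case. No universal constant can play this role. Consider the superposition of a
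Poisson process of intensity $1$ and a Mat\'ern cluster process with parent intensity
$1$, a fixed radius and mean cluster size $\nu$. The count $N$ of a cell is compound
Poisson, and its second and third cumulants satisfy
\[
\kappa_2/c\to1+\nu+\nu^2,\qquad\kappa_3/c\to1+\nu+3\nu^2+\nu^3 .
\]
Let $U$ be an independent uniform variable on $[0,1]$. The characteristic function of
$N+U-1/2-\lambda c$ is $\chi(t)\sin(t/2)/(t/2)$, where $|\chi(t)|\le e^{-c(1-\cos t)}$ and
$\log\chi(t)=-\kappa_2t^2/2+\kappa_3(\ii t)^3/6+\O(ct^4)$. The range $|t|>\pi$ contributes
$\O(1/c)$ to the inversion integral, because the sine vanishes on $2\pi\Z$. The range
$c^{-1/2}\log c\le|t|\le\pi$ is negligible. Expanding on the remaining range gives
\[
\P\big(N+U-1/2-\lambda c\le z\sqrt{\kappa_2}\big)
=\Phi(z)-\frac{\kappa_3}{6\kappa_2^{3/2}}(z^2-1)\phi(z)+\O(1/c).
\]
Hence the median $\mathrm{Me}$ of $N+U$ satisfies
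\[
\mathrm{Me}-\lambda c\to\frac12-\frac{1+\nu+3\nu^2+\nu^3}{6(1+\nu+\nu^2)} .
\]
For $\nu=0$ we recover the value $1/3$ of \citet{CR}. The limit tends to $-\infty$ as
$\nu$ grows. In particular, the bound $|\mathrm{Me}-\lambda c|\le4/3$ stated for all Cox
processes in Proposition~3.2 of the arXiv version of \citet{Co} does not hold in that
generality. We have not used it.

\end{document}
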